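# Stochastic Mirror Descent without Mixing: Hoeffding's Inequality Suffices for Linear Prediction in $\ell_p$, $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which data streams stochastic mirror descent generalizes with high probability. We consider linear predictors with convex quadratically bounded losses, bounded data, and mirror maps that are strongly convex for an $\ell_p$ norm with $1\le p\le2$. The analyses of Telgarsky (2022) and Nguyen, Ene and Nguyen (2023) need each sample to be nearly independent of all but the recent past. We remove this requirement. Suppose only that averages of bounded test functions, fixed in advance, satisfy Hoeffding's inequality as if there were $N$ independent samples. Then the unmodified algorithm, with a step size tuned to $N$, has excess risk $\widetilde O(1/\sqrt N)$ whenever a near-optimal comparator has bounded norm and Bregman divergence. The past may determine the future exactly. The hidden factors are polylogarithmic in the number of steps and, if $p<2$, in the dimension. For self-bounding losses in the realizable case, a multiplicative Chernoff bound for fixed events gives $\widetilde O(1/N)$. For stationary streams we prove a converse: if the risk bound holds for all relabelings of the stream, then the stream satisfies Hoeffding's inequality. Some restriction on the norm is needed, since the result fails for matrix multiplicative weights.

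## 1 Introduction

Generalization bounds for stochastic mirror descent (SMD) usually combine a regret bound with a martingale inequality. The martingale exists because the next sample is independent of the current iterate. For linear predictors with quadratically bounded losses, [24] made this argument work without projections, and [16] removed its union bound over iterations. Both works also allow Markovian data, provided that the law of a sample given the past becomes nearly stationary after $\tau$ steps. The need for fresh samples is the first limitation listed in the conclusion of [16].

Many streams have no such martingale. A time series may have long memory, the examples may be overlapping pairs from one data set, or an adversary may edit a few examples after seeing all of them. For such streams we often know that the average of any *fixed* sequence of bounded functions concentrates. This appears to say little about SMD, whose iterates depend on the data and have enough coordinates to memorize it. For general convex losses the concern is justified: a second pass over the data can already produce constant excess risk [25].

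We show that, for linear predictors, concentration of fixed functions is enough. Our upper bounds assume bounded data, a convex loss, and a mirror map that is strongly convex for some $\ell_p$ norm with $1\le p\le2$. The domain may be unbounded. The rates below use a tuned step size and a near-optimal comparator of bounded norm and divergence.

− If fixed test functions satisfy Hoeffding's inequality with effective sample size $N$, then SMD has excess risk $\widetilde O(1/\sqrt N)$ for every quadratically bounded loss, smooth or not (Theorem 7). This is our main result.

− In the realizable case with a self-bounding loss, a multiplicative Chernoff bound for fixed events gives the rate $\widetilde O(1/N)$ (Theorem 5).

− For stationary streams, Hoeffding's inequality is also necessary if the risk bound is to hold for all relabelings of the stream (Theorem 11). The effective sample sizes in the two directions agree up to a polylogarithmic factor.

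− The main result does not extend to all norms. Matrix multiplicative weights can have constant excess risk on $T$ samples with $N=T/4$, in dimension polynomial in $T$ (Theorem 13).

A scalar concentration inequality for dependent variables thus becomes a guarantee for SMD with no further analysis of the algorithm. Section 4 gives examples, including Gaussian processes with long memory and streams whose second half is a function of the first.

The proof has two parts. Mirror descent has small regret against its own earlier iterates, and this bounds the quadratic variation of its trajectory as long as the trajectory generalizes. Conversely, every trajectory of small quadratic variation has a short randomized description, and therefore generalizes. An induction on time joins the two statements.

### 1.1 Related Work

Bounds for SMD and online algorithms on mixing data appear in [7, 1, 24, 16, 2]. Recent work on mirror descent with dependent observations includes [17, 4, 10]. The usual tools are mixing coefficients and the Poisson equation, both of which describe the law of a sample given the past. We know of no earlier analysis that reaches the rate $\widetilde O(1/\sqrt N)$ from concentration of fixed functions alone. Under its own hypotheses, [16] remains sharper by logarithmic factors, allows every norm, and covers unbounded IID data.

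Other works treat particular sampling schemes. Shamir [21] uses transductive Rademacher complexity for linear predictors sampled without replacement, over one or a few passes. Lu, Meng and De Sa [14] analyze smooth objectives through window averages of gradient errors. Vansover-Hager, Koren and Livni [25] show that two passes of SGD on general convex Lipschitz losses incur error $\Omega(T^{-1/4})$ in the worst case, for every step size. Two passes have $N=T/2$, so our theorem cannot extend to general convex losses.

Several of our tools are borrowed. Using earlier iterates as comparators comes from last-iterate analysis [22]. Counting jumps at each scale is standard in the study of $p$-variation [19]. Our randomized descriptions use Maurey's sampling argument [18], as do the margin bounds of [20]. We combine them with the PAC-Bayes inequality [15] and PAC-Bayesian chaining [3]. Fast rates through the square root of the loss follow the approach of [23]. The induction that keeps the iterates bounded extends those of [24, 16].

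## 2 Preliminaries

Our notation follows [16]. Throughout, $T\ge2$, $L=\log_2(2T)$ and $\delta\in(0,1)$. The letters $c,C$ denote positive absolute constants.

**Domain and norms**. The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The mirror map $\psi$ is 1-strongly convex on $\mathcal X$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and is differentiable at the iterates. Its Bregman divergence satisfies $\mathbf D_\psi(v;w)\ge\frac12\|v-w\|^2$.

**Loss functions**. The loss $\ell(y,\widehat y)\ge0$ is convex in $\widehat y$, and $\ell'$ denotes any subgradient in that argument. Each upper bound uses one of the following conditions from [24].

**Assumption 1**. The loss is $(C_1,C_2)$-quadratically-bounded: $|\ell'(y,\widehat y)|\le C_1+C_2(|y|+|\widehat y|)$, where $C_1+C_2>0$.

**Assumption 2**. The loss is $\rho$-self-bounding for some $\rho>0$: $\ell'(y,\widehat y)^2\le2\rho\,\ell(y,\widehat y)$.

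**Risk and data**. The samples $z_t=(x_t,y_t)$, $t\le T$, have an arbitrary joint law. They lie in a set $\mathcal Z$ on which $\max\{\|x\|_*,|y|\}\le1$. Write $\ell_z(w)=\ell(y,\langle w,x\rangle)$ and $\ell_t=\ell_{z_t}$. For a distribution $\pi$ on $\mathcal Z$, let $\pi h=\mathbb E_{z\sim\pi}h(z)$ and $\mathcal R(w)=\mathbb E_{z\sim\pi}\ell_z(w)$. For functions $h=(h_1,\dots,h_T)$ on $\mathcal Z$, define
$$\Delta(h)=\frac1T\sum_{t=1}^T\big(\pi h_t-h_t(z_t)\big).$$

**Assumption 3**. There are $N\in(0,T]$ and $\beta\ge0$ such that, for all deterministic measurable $h_t:\mathcal Z\to[-1,1]$ and all $s>0$,
$$\Pr\big[|\Delta(h)|>\beta+s\big]\le2e^{-Ns^2/2}.$$

We call $(\pi,N,\beta)$ a *concentration witness*. IID data have the witness $(\pi,T,0)$. For fast rates we use a multiplicative version.

**Assumption 4**. There is $N\in(0,T]$ with the following property. For all deterministic measurable $A_1,\dots,A_T\subseteq\mathcal Z$, the averages $\bar p=\frac1T\sum_t\pi(A_t)$ and $\widehat p=\frac1T\sum_t\mathbf 1[z_t\in A_t]$ satisfy
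$$\mathbb E\,e^{N(\bar p/2-\widehat p)}\le1,\qquad \mathbb E\,e^{N(\widehat p-2\bar p)}\le1.$$

**Sampling constant**. We need to estimate $\langle w,x\rangle$ from a random sample that carries little information about $w$.

**Assumption 5**. There are a probability space $(\Omega,\mu)$, a measurable function $\varphi(\omega,x)\in[-1,1]$, and numbers $A,\kappa\ge1$ with the following property. For every $\|w\|\le1$, some distribution $Q_w$ satisfies
$$\mathrm{KL}(Q_w\|\mu)\le\kappa,\qquad \langle w,x\rangle=A\,\mathbb E_{\omega\sim Q_w}\varphi(\omega,x)\quad\text{for all }\|x\|_*\le1.$$
We write $K=A^2\kappa$.

**Lemma 1.** *Assumption 5 holds with $K=2$ for $\ell_2$, with $K=2+\log d$ for $\ell_1$, and with $K\le C\log^3(2d)$ for $\ell_p$, $1<p<2$.*

The proof is in Appendix B. The distributions $Q_w$ appear only in the analysis.

---

**Algorithm 1** Stochastic Mirror Descent

Input: $w_0\in\mathcal X$ and $\eta>0$. For $t=1,\dots,T$, set
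$$g_t=\ell'(y_t,\langle w_{t-1},x_t\rangle)\,x_t,\qquad w_t=\arg\min_{w\in\mathcal X}\{\eta\langle g_t,w\rangle+\mathbf D_\psi(w;w_{t-1})\}.$$

---

**Lemma 2** (Lemmas 2 and 4 in [16]). *For every $v\in\mathcal X$,*
$$\mathbf D_\psi(v;w_{t+1})-\mathbf D_\psi(v;w_t)\le\eta\big(\ell_{t+1}(v)-\ell_{t+1}(w_t)\big)+\tfrac{\eta^2}2\|g_{t+1}\|_*^2.\tag{1}$$
*Under Assumption 2, if $\eta\le\frac1{2\rho}$, then*
$$\mathbf D_\psi(v;w_{t+1})-\mathbf D_\psi(v;w_t)\le\eta\,\ell_{t+1}(v)-\tfrac\eta2\,\ell_{t+1}(w_t).\tag{2}$$

Both inequalities are deterministic, so $v$ may depend on the entire stream.

**Other notations**. Fix a deterministic comparator $w_{\rm ref}\in\mathcal X$. Let $D_0=\mathbf D_\psi(w_{\rm ref};w_0)$, $\mathcal R^*=\inf_{\mathcal X}\mathcal R$, $C_4=C_1+C_2(1+\|w_{\rm ref}\|)$ and $S=\eta T$.

## 3 Generalization bounds of SMD for concentrated data

We treat a whole trajectory as one hypothesis. A *path* is a sequence $u=(u_1,\dots,u_T)$ in $\mathbb R^d$, with the convention $u_0=0$. Its risk, empirical risk and quadratic variation are
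$$\mathcal R[u]=\frac1T\sum_{t=1}^T\mathcal R(w_{\rm ref}+u_t),\qquad \widehat{\mathcal R}[u]=\frac1T\sum_{t=1}^T\ell_t(w_{\rm ref}+u_t),$$
$$V(u)=\max_{0\le t_0<\dots<t_m\le T}\ \sum_{i=1}^m\|u_{t_i}-u_{t_{i-1}}\|^2.$$
For $r>0$, our hypothesis class is
$$\mathcal U(r)=\{u:\ \max_t\|u_t\|\le r,\ V(u)\le4Lr^2\}.$$

Let $u^k$ be the path of the first $k$ steps: $u^k_t=w_{t-1}-w_{\rm ref}$ for $1\le t\le k$, and $u^k_t=0$ otherwise.

A *grid* is a sequence $0=a_0<\dots<a_n=k$. Write $a(t)=a_j$ for $a_j\le t<a_{j+1}$. The *frozen path* $u^{k,a}$ is defined like $u^k$, with $w_{a(t-1)}$ in place of $w_{t-1}$. It is a nondecreasing time change of $u^k$, so
$$u^k\in\mathcal U(r)\ \Longrightarrow\ u^{k,a}\in\mathcal U(r).\tag{3}$$

Given costs $e_0,\dots,e_{k-1}\ge0$, call a grid *cheap* if $\sum_{t<k}e_{a(t)}\le3\sum_{t<k}e_t$. The next lemma shows that it suffices to control the movement of the iterates along cheap grids.

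**Lemma 3.** *Let $k<T$ and fix any nonnegative costs. Suppose that $\|w_t-w_{\rm ref}\|\le r$ for all $t\le k$, and that every cheap grid satisfies*
$$\sum_j\mathbf D_\psi(w_{a_j};w_{a_{j+1}})\le\tfrac32r^2.$$
*Then $u^{k+1}\in\mathcal U(r)$.*

*Proof.* Take any $0=t_0<\dots<t_m=k$. In each interval $[t_i,t_{i+1})$, place consecutive windows of lengths $1,2,4,\dots$, starting at $t_i$, for as long as they fit. There are at most $L$ windows, and the first is $\{t_i\}$. Choose a time of least cost in each window. These times, together with $k$, form a grid that contains every $t_i$.

If $a_j$ lies in a window of length $2^l$, then $a_{j+1}-a_j\le3\cdot2^l$. This includes the last window of an interval, because the next window did not fit. So $(a_{j+1}-a_j)e_{a_j}$ is at most three times the total cost of the window, and the grid is cheap. By Cauchy–Schwarz and strong convexity,
$$\sum_i\|w_{t_{i+1}}-w_{t_i}\|^2\le L\sum_j\|w_{a_{j+1}}-w_{a_j}\|^2\le3Lr^2.$$
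A sum in the definition of $V(u^{k+1})$ has at most two further nonzero terms, one entering $[1,k+1]$ and one leaving it. Each is at most $r^2$. Since $L\ge2$, we get $V(u^{k+1})\le4Lr^2$. $\square$

The second ingredient is a short description of each path. Let $I=\lceil\frac12\log_2T\rceil$ and $s_i=r2^{-i}$.

**Lemma 4.** *Suppose Assumption 5 holds, and let $1\le i\le I$. There is a distribution $P_i$ on objects called sketches, each of which specifies functions $f_1,\dots,f_T$, with the following property. For every $u\in\mathcal U(r)$, some distribution $Q_i^u$ on sketches satisfies*
$$\mathrm{KL}(Q^u_i\|P_i)\le10^3KL^44^i$$
*and, for every $t$ and every $\|x\|_*\le1$,*
$$Q_i^u\big[\,|f_t(x)-\langle u_t,x\rangle|>s_i\,\big]\le T^{-2}.$$

*Proof.* Let $J=i+1\le L$. For $1\le j\le J$, mark time $0$, and then repeatedly mark the first time at which $u$ is more than $s_j$ away from its value at the previous mark. The bound on $V(u)$ allows at most $4L4^j$ marks after time $0$. Let $b_j(t)$ be the last mark at or before $t$, and let $b_0(t)=0$. Then $\|u_t-u_{b_j(t)}\|\le s_j$ for $0\le j\le J$. Hence
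$$u_{b_J(t)}=\sum_{j=1}^Jv_{j,t},\qquad v_{j,t}=u_{b_j(t)}-u_{b_{j-1}(t)},\qquad\|v_{j,t}\|\le3s_j.$$
For each $j$, the times $1,\dots,T$ split into at most $6L4^j$ intervals on which $v_{j,t}$ is constant.

Put $m_j=\lceil36A^2L^24^{J-j}\rceil$. A sketch consists of a partition into at most $6L4^j$ intervals for each $j$, together with $m_j$ points of $\Omega$ for each interval of level $j$. It specifies
$$f_t(x)=\sum_{j=1}^J\frac{3As_j}{m_j}\sum_\omega\varphi(\omega,x),$$
where $\omega$ runs over the points of the level-$j$ interval containing $t$.

Under $P_i$, the partitions are uniform and the points are independent draws from $\mu$. Under $Q^u_i$, the partitions are those of $u$ and the points are independent draws from the corresponding $Q_{v_{j,t}/(3s_j)}$. There are at most $T^n$ partitions into at most $n$ intervals, so
$$\mathrm{KL}(Q_i^u\|P_i)\le\sum_{j=1}^J6L4^j(\log T+\kappa m_j)\le10^3KL^44^i.$$

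Under $Q_i^u$, the mean of $f_t(x)$ is $\langle u_{b_J(t)},x\rangle$, which is within $s_J$ of $\langle u_t,x\rangle$. The squared coefficients in $f_t(x)$ sum to $\sum_j9A^2s_j^2/m_j\le s_J^2/(4L)$. By Hoeffding's inequality for the independent points $\omega$, the value $f_t(x)$ is more than $s_J$ from its mean with probability at most $2e^{-2L}\le T^{-2}$. Finally, $2s_J=s_i$. $\square$

The accuracy guarantee holds for each $x$ separately. We can therefore average it both over $\pi$ and over the observed stream, however $u$ depends on that stream.

### 3.1 Realizable case

**Theorem 5.** *Suppose Assumptions 2, 4 and 5 hold, and $\ell_z(w_{\rm ref})\le C_3$ on $\mathcal Z$ for some $C_3>0$. Let*
$$\nu=\frac{KL^5+\log\frac1\delta}{N},\qquad\eta\le\frac c{\rho\nu T}.$$
*Then with probability at least $1-\delta$, for every $0\le k\le T$,*
$$\eta\sum_{t<k}\mathcal R(w_t)+\mathbf D_\psi(w_{\rm ref};w_k)\le C\Big(D_0+\eta T\,\mathcal R(w_{\rm ref})+\frac{C_3}\rho\Big).$$
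*With the largest allowed step size, $\frac1T\sum_{t<T}\mathcal R(w_t)=O\big(\mathcal R(w_{\rm ref})+(\rho D_0+C_3)\nu\big)$.*

The probabilistic part of the proof is the next lemma. Appendix B derives it from Lemma 4.

**Lemma 6.** *Under the assumptions of Theorem 5, let $r^2\ge2C_3/\rho$ and $E=C_0\rho r^2\nu$, where $C_0\ge1$ is an absolute constant. With probability at least $1-\delta$, every $u\in\mathcal U(r)$ satisfies*
$$\mathcal R[u]\le96\,\widehat{\mathcal R}[u]+E,\qquad\widehat{\mathcal R}[u]\le96\,\mathcal R[u]+E.$$

*Proof of Theorem 5.* Set
$$c_0=10^7,\qquad c=\frac1{4c_0C_0},\qquad r^2=4c_0\big(D_0+S\mathcal R(w_{\rm ref})\big)+\frac{2C_3}\rho.$$
Then $B=D_0+S\mathcal R(w_{\rm ref})+SE$ satisfies $c_0B\le r^2/2$. Also $\eta\le\frac1{2\rho}$, since $\nu\ge1/T$. On the event of Lemma 6, we show by induction that $u^k\in\mathcal U(r)$. This holds for $u^0=0$.

Suppose $u^k\in\mathcal U(r)$. Sum (2) over $t<k$ with $v=w_{\rm ref}$. Since the loss is nonnegative,
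$$\mathbf D_\psi(w_{\rm ref};w_k)+\tfrac S2\widehat{\mathcal R}[u^k]\le D_0+S\widehat{\mathcal R}[0]\le96B.$$
Lemma 6 then gives
$$S\mathcal R[u^k]+\mathbf D_\psi(w_{\rm ref};w_k)\le2\cdot10^4B\le r^2/2.$$
This implies the claimed bound at time $k$, and also $\|w_k-w_{\rm ref}\|\le r$.

If $k<T$, take the costs $e_t=\mathcal R(w_t)$ and any cheap grid $a$. Then $\mathcal R[u^{k,a}]\le3\mathcal R[u^k]$. Sum (2) over each interval $[a_j,a_{j+1})$ with $v=w_{a_j}$. By (3) and Lemma 6,
$$\sum_j\mathbf D_\psi(w_{a_j};w_{a_{j+1}})\le S\widehat{\mathcal R}[u^{k,a}]\le288\,S\mathcal R[u^k]+SE\le c_0B\le r^2/2.$$
Lemma 3 gives $u^{k+1}\in\mathcal U(r)$. $\square$

### 3.2 Non-realizable case

We now state the main result.

**Theorem 7.** *Suppose Assumptions 1, 3 and 5 hold. Let*
$$\varepsilon=C\left(\beta+\sqrt{\frac{KL^6+\log\frac1\delta}{N}}\right),$$
*where $C\ge1$ is an absolute constant, and suppose $10\,C_2\,\varepsilon\,\eta T\le1$. Then with probability at least $1-\delta$, for every $0\le k\le T$,*
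$$\eta\sum_{t<k}\big(\mathcal R(w_t)-\mathcal R^*\big)+\mathbf D_\psi(w_{\rm ref};w_k)\le2D_0+2\eta T\big(\mathcal R(w_{\rm ref})-\mathcal R^*\big)+50\,(C_4\,\varepsilon\,\eta T)^2.$$

*Remark* 8. Take $\eta=1/(10(C_1+C_2)\varepsilon T)$. If $C_1,C_2,D_0$ and $\|w_{\rm ref}\|$ are $O(1)$, then
$$\frac1T\sum_{t<T}\mathcal R(w_t)-\mathcal R^*\le2\big(\mathcal R(w_{\rm ref})-\mathcal R^*\big)+O(\varepsilon).$$
For Lipschitz losses we have $C_2=0$, so every step size is allowed, and the best one makes the last term $20C_1\sqrt{D_0}\,\varepsilon$. By convexity, these bounds also hold for the averaged iterate. The rate $N^{-1/2}$ cannot be improved in general, because the stream may consist of $N$ independent samples, each repeated $T/N$ times.

The following uniform bound takes the place of Azuma's inequality.

**Lemma 9.** *Suppose Assumptions 1, 3 and 5 hold. Fix $r>0$ and let $G=C_4+C_2r$. With probability at least $1-\delta$, every $u\in\mathcal U(r)$ satisfies*
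$$\Big|\big(\mathcal R[u]-\mathcal R[0]\big)-\big(\widehat{\mathcal R}[u]-\widehat{\mathcal R}[0]\big)\Big|\le Gr\varepsilon.$$

*Proof.* Let $[\alpha]_b$ denote the projection of $\alpha$ onto $[-b,b]$. Define
$$\phi_z(\alpha)=\ell\big(y,\langle w_{\rm ref},x\rangle+[\alpha]_r\big)-\ell_z(w_{\rm ref}).$$
By Assumption 1, $\phi_z$ is $G$-Lipschitz, and $\phi_z(0)=0$. We must bound $|\Delta(h^u)|$, where $h^u_t(z)=\phi_z(\langle u_t,x\rangle)$.

Let $f^0=0$. For sketches $f^1,\dots,f^I$, define the test functions
$$h^i_t(z)=\left[\frac{\phi_z(f^i_t(x))-\phi_z(f^{i-1}_t(x))}{3Gs_i}\right]_1.$$
Write $\mathbb E_u$ for the expectation over independent sketches $f^i\sim Q_i^u$.

Fix $t$ and $z$. With probability at least $1-1/T$, all $I$ sketches are accurate at $(t,x)$ in the sense of Lemma 4. In that case the projection onto $[-1,1]$ is inactive, so $\sum_i3Gs_ih^i_t(z)=\phi_z(f^I_t(x))$. This is within $Gs_I\le Gr/\sqrt T$ of $h^u_t(z)$. In every case the two differ by at most $4Gr$. Hence
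$$\Big|h^u_t(z)-\sum_{i=1}^I3Gs_i\,\mathbb E_uh_t^i(z)\Big|\le\frac{5Gr}{\sqrt T}\qquad\text{for all }t,z.$$
For every realization of the stream, this gives
$$|\Delta(h^u)|\le\frac{10Gr}{\sqrt T}+\sum_{i=1}^I3Gs_i\,\mathbb E_u|\Delta(h^i)|.\tag{4}$$

For fixed sketches, let $Y_i=\frac N4(|\Delta(h^i)|-\beta)_+^2$. Assumption 3 gives $\Pr[Y_i>s]\le2e^{-2s}$, so $\mathbb Ee^{Y_i}\le3$. Apply Lemma 14 with the prior $P_i\otimes P_{i-1}$ (only $P_1$ when $i=1$) and failure probability $2^{-i}\delta$. Together with Jensen's inequality, it shows that with probability at least $1-\delta$, for all $i$ and all $u\in\mathcal U(r)$,
$$\mathbb E_u|\Delta(h^i)|\le\beta+2\sqrt{\frac{2\cdot10^3KL^44^i+\log(3\cdot2^i/\delta)}N}.$$
Substitute this into (4). The factor $s_i=r2^{-i}$ cancels $\sqrt{4^i}$, so the first term under the root contributes $O(Gr\sqrt KL^2/\sqrt N)$ at each of the $I\le L$ levels. Since $N\le T$, the remaining terms sum to $O\big(Gr(\beta+\sqrt{\log(e/\delta)/N})\big)$. $\square$

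*Proof of Theorem 7.* Set
$$r^2=4D_0+4S\big(\mathcal R(w_{\rm ref})-\mathcal R^*\big)+100\,(C_4\varepsilon S)^2,\qquad X=SG\varepsilon.$$
The right side of the theorem is $r^2/2$. The condition on $\eta$ gives $X=S\varepsilon C_4+S\varepsilon C_2r\le r/5$. Since also $\varepsilon^2\ge1/T$, we have
$$\eta^2G^2T\le X^2,\qquad Xr+X^2/2\le r^2/4.\tag{5}$$
Let $e_t=\mathcal R(w_t)-\mathcal R^*\ge0$. On the event of Lemma 9, we show by induction that $u^k\in\mathcal U(r)$, starting from $u^0=0$.

Suppose $u^k\in\mathcal U(r)$. Then $\|g_{t+1}\|_*\le G$ for all $t<k$. Sum (1) with $v=w_{\rm ref}$, and apply Lemma 9 to $u^k$. By (5),
$$\eta\sum_{t<k}e_t+\mathbf D_\psi(w_{\rm ref};w_k)\le D_0+S\big(\mathcal R(w_{\rm ref})-\mathcal R^*\big)+Xr+\frac{X^2}2\le\frac{r^2}2.\tag{6}$$
This is the claimed bound at time $k$. It also gives $\|w_k-w_{\rm ref}\|\le r$.

If $k<T$, let $a$ be any cheap grid for the costs $e_t$. Sum (1) over each interval $[a_j,a_{j+1})$ with $v=w_{a_j}$. By (3), Lemma 9 applies to both $u^k$ and $u^{k,a}$. Therefore
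$$\begin{aligned}\sum_j\mathbf D_\psi(w_{a_j};w_{a_{j+1}})&\le S\big(\widehat{\mathcal R}[u^{k,a}]-\widehat{\mathcal R}[u^k]\big)+\frac{X^2}2\\&\le\eta\sum_{t<k}(e_{a(t)}-e_t)+2Xr+\frac{X^2}2\\&\le2\eta\sum_{t<k}e_t+\frac{r^2}2\ \le\ \frac32r^2.\end{aligned}$$
The last line uses cheapness, (5) and (6). Lemma 3 gives $u^{k+1}\in\mathcal U(r)$. $\square$

## 4 Examples of concentrated data

The assumptions on the data can be checked without reference to the algorithm.

**Proposition 10.** *In cases (a)–(c), suppose every $z_t$ has law $\pi$ and $\tau\ge1$. Then Assumptions 3 and 4 hold with $N=T/\tau$ and $\beta=0$.*

*(a) Each $z_t$ is a measurable function of a standard Gaussian vector $\xi_t$, and $(\xi_1,\dots,\xi_T)$ is jointly Gaussian with covariance of operator norm at most $\tau$.*

*(b) Each $z_t$ is a function of a fixed subset of a finite family of independent variables, and each variable is used by at most $\tau$ samples.*

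*(c) The stream runs through a fixed data set in a fresh uniformly random order in each epoch, $\pi$ is uniform on the data set, and $\tau=2$.*

*In addition:*

*(d) A stationary Markov chain whose transition operator has norm $\lambda<1$ on the mean-zero functions in $L^2(\pi)$ satisfies both assumptions with $N=(1-\lambda)T/10$ and $\beta=0$.*

*(e) Suppose $1\le\tau\le T$ is an integer and, for all $t\ge0$, the law of $z_{t+\tau}$ given $z_1,\dots,z_t$ is within $\epsilon_0$ of $\pi$ in total variation. Then $(\pi,\,T/\tau,\,2\epsilon_0+2\tau/T)$ is a witness.*

*(f) Suppose a stream has witness $(\pi,N,\beta)$, and an adversary who sees the entire stream replaces at most $m$ samples by points of $\mathcal Z$. The new stream has witness $(\pi,N,\beta+2m/T)$.*

The proof is in Appendix B. We describe some consequences in the setting of Remark 8, omitting the comparator's excess risk.

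In case (a), suppose $\|\mathrm{Cov}(\xi_s,\xi_t)\|_{\rm op}\le(1+|s-t|)^{-\alpha}$ for a fixed $0<\alpha<1$. Then $\tau=O(T^{1-\alpha})$, and SMD has excess risk $\widetilde O(T^{-\alpha/2})$. Alternatively, let the second half of $(\xi_t)$ be any fixed orthogonal transformation of an IID first half. The first half then determines the second, yet $\tau=2$ and the rate is $\widetilde O(1/\sqrt T)$.

Case (b) includes sliding windows over an IID sequence, examples formed from pairs of observations, and $\tau$ passes over $n$ IID samples in any fixed order. The last of these has $N=n$.

Case (e) is the mixing assumption of [24, 16]. Case (f) adds $O(m/T)$ to the excess risk, even though one edited sample may reveal all later ones.

## 5 Necessity of the assumptions

### 5.1 Hoeffding's inequality

Assumption 3 makes sense for a stream on any measurable space. Suppose such a stream has common marginal $\pi$. A *relabeling* applies a randomized map to each $z_t$, using independent randomness, so that all outputs have the same law. The maps may depend on $t$.

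We use only *scalar relabelings*, whose outputs have $x_t=1$ and $y_t$ symmetrically distributed on $\{-1,0,1\}$. On these we run Algorithm 1 with the absolute loss, $\mathcal X=\mathbb R$, $\psi(w)=w^2/2$, $w_0=0$ and $\eta=1/T$.

**Theorem 11.** *Let $(z_t)_{t\le T}$ be stationary with marginal $\pi$, let $T$ be even, and let $0<N\le T$. Suppose that for every scalar relabeling and every $\delta$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\big(\mathcal R(w_t)-\mathcal R^*\big)\le\frac{\log(e/\delta)}N.\tag{7}$$
*Then $(\pi,\,N/1152,\,70/\sqrt N)$ is a concentration witness for $(z_t)$.*

*Remark* 12. Inequality (7) is the form that Theorem 7 takes on these problems. Suppose the stream has a witness $(\pi,N,\beta)$ with $\beta=O(1/\sqrt N)$. Condition on the stream and apply Hoeffding's inequality to the independent randomness. This shows that each relabeling has a witness with parameters $N/4$ and $\beta+3/\sqrt N$. The comparator $w_{\rm ref}=0$ is optimal, so Theorem 7 gives (7) with $cN/L^6$ in place of $N$. The two properties are therefore equivalent up to this factor.

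*Proof of Theorem 11.* Fix $h_t$ with values in $[-1,1]$, fix $\delta$, and put $\theta=\sqrt{\log(e/\delta)/N}$. We show that $|\Delta(h)|\le48\theta$ with probability at least $1-6\delta$. Since $|\Delta(h)|\le2$, we may assume $\theta\le\frac12$.

Let $q_t=(h_t-\pi h_t)/2$ for $t\le T/2$, and $q_t=0$ for later $t$. Set $y_t=0$ with probability $\theta$. Otherwise let $y_t$ be a random sign with mean $q_t(z_t)$. This is a scalar relabeling, and $\mathcal R(w)-\mathcal R^*=\theta|w|$ on $[-1,1]$.

We have $|w_t|<1$ for $t<T$. So a nonzero label moves the iterate by exactly $y_t/T$, and a zero label moves it by at most $1/T$. Condition on the stream. Since $\theta^2T\ge\log(e/\delta)$, Hoeffding's maximal inequality shows that, with probability at least $1-2\delta$, at most $2\theta T$ labels are zero and
$$\max_t\Big|\sum_{s\le t}\big(y_s-(1-\theta)q_s(z_s)\big)\Big|\le2\theta T.$$
Let $H=\frac1T\sum_{t\le T/2}q_t(z_t)$. On this event, $|w_t|\ge|H|/2-4\theta$ for all $t\ge T/2$. If (7) also holds, then $\frac\theta2(|H|/2-4\theta)\le\theta^2$, so $|H|\le12\theta$.

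Thus, with probability at least $1-3\delta$, the first half of the stream contributes at most $24\theta$ to $|\Delta(h)|$. By stationarity, the same holds for the second half. Taking $\delta=\frac13e^{-Ns^2/2304}$ gives $48\theta\le70/\sqrt N+s$, which yields the stated witness. $\square$

### 5.2 The norm

For mixing data, every norm is allowed [16]. Under Assumption 3 alone this is false. Let $\mathcal X$ be the positive semidefinite matrices of trace one, and let $\psi(w)=\mathrm{tr}(w\log w)$, which is 1-strongly convex on $\mathcal X$ for the trace norm. Algorithm 1, started at a multiple of the identity, is then matrix multiplicative weights.

**Theorem 13.** *For every $T$, there is a stream of symmetric matrices of order $O(T^2)$ and operator norm at most one, with labels $y_t=1$ and witness $(\pi,\,T/4,\,3/\sqrt T)$, such that the following holds for the hinge loss. A risk minimizer has $D_0=O(\log T)$, but for every step size, every iterate of matrix multiplicative weights satisfies $\mathcal R(w_t)-\mathcal R^*\ge\frac18$.*

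*Proof.* We use the hidden matching construction of [11]. Let $n=O(T^2)$ be a multiple of four with $\gamma\sqrt n\ge2T$, where $\gamma$ is the constant of Theorem 17. Draw $v\in\{\pm1\}^n$ uniformly, once. For each $t$, draw an independent uniform matching with $n/4$ edges on $\{1,\dots,n\}$. Let $M_t$ be the symmetric matrix with entries $v_iv_j$ on these edges and zero elsewhere. Set $x_t=\mathrm{diag}(M_t,\frac14)$, and let $\pi$ be the law of one sample.

On $\mathcal X$ the loss equals $1-\langle w,x\rangle$. Since $\mathbb EM_t=0$, we have $\mathcal R(w)=1-\frac14w_{n+1,n+1}$. Thus $\mathcal R^*=\frac34$, and the minimizer has $D_0=\log(n+1)$.

The iterate $w_t$ is proportional to $\exp(\eta\sum_{s\le t}x_s)$. Because $v^\top M_sv=n/2$, the matrix $\sum_{s\le t}M_s$ has an eigenvalue of at least $t/2$. The last diagonal entry of $w_t$ is therefore at most $\frac12$, which gives the lower bound on the risk.

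It remains to check the witness. Given test functions, let $\bar h=\frac1T\sum_th_t$ and $b(v)=\mathbb E[\bar h(z_1)\mid v]-\pi\bar h$. For $\frac1{2T}\le s\le2$, each of the sets $\{b>s\}$ and $\{b<-s\}$ has probability at most $2^{-2Ts}\le e^{-Ts^2/2}$. Otherwise, averaging $b$ over that set would contradict Theorem 17. For $s>2$ both sets are empty.

Given $v$, the samples are independent, so $\Pr[|\Delta(h)+b(v)|>s]\le2e^{-Ts^2/2}$. Combining the two bounds gives $\Pr[|\Delta(h)|>s]\le4e^{-Ts^2/8}$ for $s\ge1/T$. Replacing $s$ by $s+3/\sqrt T$ completes the proof. $\square$

## 6 Conclusion

For bounded data and convex quadratically bounded losses of linear predictors in $\ell_p$, $1\le p\le2$, Hoeffding's inequality for fixed functions suffices for SMD to generalize at a nearly optimal rate. For stationary streams, it is also necessary for the guarantee to hold under all relabelings. We have not optimized the logarithmic factors, and our bounds do not cover unbounded data. It remains open to characterize the norms for which the result holds.

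## References

[1] A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*, 2013.

[2] B. Abélès, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.

[3] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[4] Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433.

[5] E. Carlen, E. Lieb and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.

[6] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

[7] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

[8] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR*, 2021.

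[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[10] G. Fort, A. Juditsky and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251.

[11] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 2008.

[12] B. Jiang, Q. Sun and J. Fan. Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

[13] S. Kochen and E. Specker. The problem of hidden variables in quantum mechanics. *J. Math. Mech.*, 1967.

[14] Y. Lu, S. Y. Meng and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

[15] D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.

[16] T. D. Nguyen, A. Ene and H. L. Nguyen. On the generalization error of stochastic mirror descent for quadratically-bounded losses: an improved analysis. *NeurIPS*, 2023.

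[17] A. K. Paul and S. Bhatnagar. Stochastic mirror descent under iterate-dependent Markov noise: analysis in the asymptotic and finite time regimes. arXiv:2605.15538.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[19] G. Pisier and Q. Xu. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields*, 1988.

[20] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

[21] O. Shamir. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.

[22] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[23] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

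[24] M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT*, 2022.

[25] S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

## A Concentration Inequalities

**Lemma 14** (PAC-Bayes inequality). *Let $P$ be a fixed distribution. Let $Y(f)$ be a bounded measurable function of $f$ and the data, with $\mathbb Ee^{Y(f)}\le b$ for every $f$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
$$\mathbb E_{f\sim Q}Y(f)\le\mathrm{KL}(Q\|P)+\log(b/\delta).$$

*Proof.* By Fubini's theorem and Markov's inequality, $\mathbb E_Pe^Y\le b/\delta$ with probability at least $1-\delta$. Now apply the Donsker–Varadhan inequality $\mathbb E_QY\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Y$. $\square$

**Theorem 15** ([6], [9] and [5], respectively). *In cases (a) and (b) of Proposition 10, and for a single epoch of case (c), all nonnegative measurable $F_t$ satisfy*
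$$\mathbb E\prod_tF_t(z_t)\le\prod_t(\pi F_t^\tau)^{1/\tau}.\tag{8}$$

**Theorem 16** ([8], [12]). *Consider the chain of Proposition 10(d) and functions $h_t$ with values in $[-1,1]$. For all real $\theta$,*
$$\log\mathbb Ee^{\theta\sum_t(h_t(z_t)-\pi h_t)}\le\frac{1+\lambda}{1-\lambda}\cdot\frac{T\theta^2}2.$$
*If also $\pi h_t=0$ for all $t$ and $0\le\theta<(1-\lambda)/5$, then*
$$\log\mathbb Ee^{\theta\sum_th_t(z_t)}\le\Big(e^\theta-1-\theta+\frac{\lambda\theta^2}{1-\lambda-5\theta}\Big)\sum_t\pi h_t^2.$$

**Theorem 17** ([11]). *There is an absolute constant $\gamma>0$ with the following property. Let $n$ be a multiple of four, $0<s\le2$ and $1\le m\le\gamma s\sqrt n$. Let $v$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^{n-m}$. Let $\mathcal M$ be an independent uniform matching with $n/4$ edges. Then the law of $(\mathcal M,(v_iv_j)_{ij\in\mathcal M})$ is within $\ell_1$ distance $s$ of the law of $\mathcal M$ with independent uniform signs on its edges.*

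## B Missing Proofs

*Proof of Lemma 1.* It suffices to treat unit vectors. For other vectors in the ball, mix the distributions of two opposite unit vectors and use convexity of the KL divergence.

For $\ell_1$, let $\mu$ be uniform on pairs $(i,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$, and let $\varphi=\sigma x_i$. Let $Q_w$ give mass $|w_i|$ to $(i,\mathrm{sign}\,w_i)$. Then $A=1$, and the divergence is at most $\log(2d)\le2+\log d$.

For $\ell_2$, we use a Gaussian form of the model in [13]. Let $\mu$ be the standard Gaussian measure, and let $\varphi(\omega,x)=\|x\|_2\,\mathrm{sign}\langle\omega,x\rangle$. Let $Q_w$ have density $2\langle\omega,w\rangle_+/\mathbb E|\omega_1|$ with respect to $\mu$. By symmetry and rotation invariance,
$$\mathbb E_{Q_w}\varphi=\|x\|_2\,\frac{\mathbb E_\mu[\langle\omega,w\rangle\,\mathrm{sign}\langle\omega,x\rangle]}{\mathbb E|\omega_1|}=\langle w,x\rangle.$$
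The density has second moment less than $4$, so the divergence is at most $\log4\le2$.

For $1<p<2$, let $q$ be the conjugate exponent and $J=\lceil\log_2d\rceil$. Write $x=\sum_{j=0}^Jx^j$. For $j<J$, the vector $x^j$ keeps the coordinates with $2^{-j-1}<|x_i|^q\le2^{-j}$, and $x^J$ keeps the rest. Each $x^j$ has at most $2^{j+1}$ nonzero coordinates, so
$$\|x^j\|_\infty\le2^{-j/q},\qquad\|x^j\|_2\le\sqrt2\cdot2^{j/2-j/q}.$$
Let $w^j$ keep the coordinates of $w$ with $|w_i|^p>2^{-j}$. Then
$$\|w^j\|_1\le2^{j/q},\qquad\|w-w^j\|_2\le2^{j/q-j/2}.$$
Now $\langle w,x\rangle=\sum_j\big(\langle w^j,x^j\rangle+\langle w-w^j,x^j\rangle\big)$. After rescaling, each of these $2(J+1)$ terms is $\sqrt2$ times a pairing between unit balls of one of the two kinds already treated. Under both $\mu$ and $Q_w$, choose a term uniformly and use its representation. This gives $A=2\sqrt2(J+1)$ and $\kappa=2+\log d$. $\square$

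*Proof of Lemma 6.* By Assumption 2, $\sqrt\ell$ is $\sqrt{\rho/2}$-Lipschitz in the prediction. For $u\in\mathcal U(r)$, let $F_t(z)=\sqrt{\ell_z(w_{\rm ref}+u_t)}$. Then $F_t\le\sqrt{C_3}+r\sqrt{\rho/2}\le M$, where $M=r\sqrt{2\rho}$. Put $M_i=M2^{-i}$.

A sketch at level $i$ defines the sets
$$A_t^i=\Big\{z:\ \sqrt{\ell\big(y,\langle w_{\rm ref},x\rangle+f_t(x)\big)}>M_i\Big\}.$$
An error of $s_i$ in the prediction changes $\sqrt\ell$ by at most $M_i/2$. So Lemma 4 gives, for every $t$ and $z$,
$$\mathbf 1\big[F_t(z)>\tfrac32M_i\big]-T^{-2}\le Q_i^u[z\in A^i_t]\le\mathbf 1\big[F_t(z)>\tfrac12M_i\big]+T^{-2}.$$
Let $W_t(z)=\sum_{i=1}^IM_i^2\,Q_i^u[z\in A_t^i]$. We claim that
$$\tfrac19F_t^2-M^2/T\le W_t\le\tfrac{16}3F_t^2+M^2/T.\tag{9}$$
The upper bound is a geometric sum over the levels with $M_i<2F_t$. For the lower bound, suppose first that some level has $F_t>\frac32M_i$. The first such level has $M_i\ge F_t/3$. If there is no such level, then $F_t^2/9\le M_I^2/4\le M^2/(4T)$. This proves (9).

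Apply Lemma 14 to both inequalities of Assumption 4, using the sets $A^i_t$, the prior $P_i$, and failure probability $2^{-i-1}\delta$ for each. Multiply by $M_i^2$ and sum over $i$. With probability at least $1-\delta$, for every $u$, each of the averages $\frac1T\sum_t\pi W_t$ and $\frac1T\sum_tW_t(z_t)$ is at most twice the other plus
$$\frac2N\sum_{i=1}^IM^24^{-i}\Big(10^3KL^44^i+\log\frac{2^{i+1}}\delta\Big)\le CM^2\nu.$$
Combine this with (9), using $9\cdot2\cdot\frac{16}3=96$ and $1/T\le\nu$. $\square$

*Proof of Proposition 10.* In cases (a)–(c), inequality (8) holds for the whole stream. For (c), multiply over the independent epochs and take $F_t=1$ at the unused positions of the last epoch.

Take $F_t=e^{\theta(h_t-\pi h_t)}$. Hoeffding's lemma bounds the right side of (8) by $e^{\tau T\theta^2/2}$, which gives Assumption 3. Next take $F_t=e^{\mp\mathbf 1_{A_t}/\tau}$. This gives
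$$\mathbb Ee^{-N\widehat p}\le e^{-(1-1/e)N\bar p},\qquad\mathbb Ee^{N\widehat p}\le e^{(e-1)N\bar p},$$
which imply Assumption 4.

For (d), the first part of Theorem 16 gives Assumption 3. Apply the second part with $h_t=\pm(\mathbf 1_{A_t}-\pi(A_t))$ and $\theta=(1-\lambda)/10$. It gives $\log\mathbb Ee^{\pm N(\widehat p-\bar p)}\le0.3N\bar p$, which implies Assumption 4.

For (e), let $\zeta_t=\mathbb E[h_t(z_t)\mid z_1,\dots,z_{t-\tau}]-h_t(z_t)$ for $t\ge\tau$. Then
$$\Big|\Delta(h)-\frac1T\sum_{t\ge\tau}\zeta_t\Big|\le2\epsilon_0+\frac{2\tau}T.$$
Within each residue class modulo $\tau$, the $\zeta_t$ are martingale differences with conditional range of length at most $2$. Hölder's inequality over the classes and Hoeffding's lemma give $\mathbb Ee^{\theta\sum_t\zeta_t}\le e^{\tau T\theta^2/2}$, as needed.

For (f), the replacements change $\Delta(h)$ by at most $2m/T$ for every realization of the stream. $\square$
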